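# Sharp Statistical and Computational Limits of Ranking in Bivariate Isotonic Matrices with Unknown Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking players from pairwise comparisons and ranking crowd workers both amount to ordering the rows of a noisy bivariate isotonic matrix whose rows and columns have been permuted. A ranking is usually judged by the average of its row errors (the Frobenius error) or by their maximum. We study the $\ell_p$ means that connect these two metrics. We determine the minimax rate, up to logarithmic factors, for every $p$, every matrix shape, and every sampling rate up to one observation per entry. For wide matrices the rate is new even in the Frobenius error. Under the planted clique conjecture, we then prove a polynomial statistical-computational gap for every $1<p<\infty$, and find its exact exponent for every $p\ge 3/2$. For $n\times n$ matrices with $n^2$ observations and $p=2$, the minimax rate is $n^{-1}$ and the best polynomial-time rate is $n^{-3/4}$. The same conclusions hold for strongly stochastically transitive tournaments.

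## 1 Introduction

To rank players from games, or workers from their answers to test questions, one must order the rows of a matrix of probabilities seen through noise. Permutation-based models [3, 14] assume only that this matrix is monotone along both axes once its rows and columns are suitably reordered. For pairwise comparisons the assumption is called strong stochastic transitivity (SST). Such models can be estimated almost as accurately as their parametric subclasses, but the estimators known to do so take exponential time. A statistical-computational gap has been conjectured for a decade [5, 15].

Mao, Pananjady and Wainwright [10] studied both the average and the maximum of the errors that a ranking makes on individual rows. Take an $n\times n$ matrix and $n^2$ observations. For the average, the minimax rate is $n^{-1}$ and their algorithm attains $n^{-3/4}$. For the maximum, the minimax rate is $n^{-1/2}$ and there is no gap. We show that, under the planted clique conjecture, there is a gap everywhere strictly between these two metrics. For the root mean square of the row errors, $n^{-1}$ and $n^{-3/4}$ are exactly the statistical and computational limits.

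**Related work.** Shah et al. [14] found the minimax Frobenius rate for SST matrices, and sorting by row sums (the Borda count) attains $n^{-1/2}$ [4, 15]. After [10], Liu and Moitra [8] reached $n^{-5/6+o(1)}$ in polynomial time.

Pilliat, Carpentier and Verzelen showed that ranking the rows can be much easier than estimating the matrix. They determined the minimax Frobenius ranking risk, and attained it efficiently, when the column order is known [12] and when no order on the columns is assumed [13]. The model with two unknown permutations lies between these cases. To our knowledge its ranking risk was unknown for wide matrices, and $n^{-5/6}$ remains the best published efficient rate for square ones. Graf, Carpentier and Verzelen [7] ruled out a gap for level set estimation. See [2] for a recent survey.

Planted clique arguments have shown that efficient estimators cannot *adapt* to simple matrices [11, 15], and the hardness of locating a single planted block is well studied [2]. These results give no worst-case gap, because a hidden block costs less than the minimax risk of the whole class in both of the usual metrics.

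**Contributions.**

1. We construct one estimator whose $k$ worst row errors are minimax optimal on average, simultaneously for all $k$ (Theorem 3.1). This gives the minimax rate in every $\ell_p$ mean. In particular, it settles the Frobenius ranking risk with two unknown permutations under partial observation.
2. We give a polynomial-time algorithm that uses only partial sums and attains $n^{-1/2-1/(2p)}$ for all $p\ge3/2$ (Theorem 3.2). At $p=3/2$ this strengthens the $n^{-5/6}$ guarantee of [8, 13].
3. We show that under the planted clique conjecture this exponent cannot be improved, even for SST matrices (Theorem 3.3).

The reduction in the third result is standard. The work lies in the two upper bounds, which turn it into a sharp worst-case gap. We do not decide whether there is a gap at $p=1$.

**Organization.** Section 2 defines the models and metrics. Section 3 states the results and describes the estimators, and Section 4 lists open questions. Appendix A contains the proofs.

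**Notation.** We write $[n]=\{1,\dots,n\}$ and $L=\log(2nd)$. The relation $\preceq$ is the entrywise order, and a *chain* is a set totally ordered by it. The norm $\|\cdot\|$ is Euclidean or Frobenius. The letters $c,C,C_1,C_2$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. For an array $A$ and $x>0$, put
$$\tau_x(A)=\sqrt x\,\|A\|+x.$$
We identify a set with its indicator, so that $\tau_x(Q)=\sqrt{x|Q|}+x$.

## 2 Background and problem setup

### 2.1 Matrix models

Let $\mathbb C_{\sf BISO}$ be the set of matrices in $[0,1]^{n\times d}$ that are non-decreasing in both indices. The class $\mathbb C_{\sf Perm}$ consists of the matrices $M^*_{ij}=B_{\pi^*(i),\sigma^*(j)}$, where $B\in\mathbb C_{\sf BISO}$ and $\pi^*,\sigma^*$ are permutations. Equivalently, the rows of $M^*$ form a chain and so do its columns. Row $i$ has rank $\pi^*(i)$, and $M^*_{(1)}\preceq\dots\preceq M^*_{(n)}$ denote the sorted rows. A supremum over a class ranges over the pairs $(M^*,\pi^*)$.

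The class $\mathbb C_{\sf SST}$ consists of the matrices $M\in[0,1]^{n\times n}$ whose rows form a chain and which satisfy $M_{ij}+M_{ji}=1$. It is contained in $\mathbb C_{\sf Perm}$.

### 2.2 Observation models

We use the Poissonized model of [10]. There are $\mathsf{Poi}(N)$ independent observations, each consisting of a uniformly random position $(i,j)$ and a value $y=M^*_{ij}+z$. Given the position, $z$ is centered and $\mathbb Ee^{sz}\le e^{s^2}$ for $|s|\le1$. This covers the *Gaussian model* $z\sim\mathcal N(0,1)$ and the *Bernoulli model* $y\sim\mathsf{Ber}(M^*_{ij})$.

Throughout, $n\ge2$ and $n\le N\le nd$. Define
$$\nu=\frac{nd}{N}\in[1,d],\qquad \alpha=1\wedge\sqrt{\frac dN},\qquad \beta=\sqrt{\frac nN}.$$
Here $\alpha$ is the accuracy of an empirical column mean, and $\beta$ that of a row mean.

Suppose the observations are assigned uniformly at random to $S$ subsamples. Each subsample yields a matrix $Y$, where $Y_{ij}$ is $S\nu$ times the sum of its values at $(i,j)$. These matrices are independent, have independent entries, and have mean $M^*$.

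### 2.3 Error metrics

Following [10], the error of a ranking $\hat\pi$ on row $i$ is
$$\mathcal E_i=\frac1d\big\|M^*_i-M^*_{(\hat\pi(i))}\big\|^2 .$$
For $p\in[1,\infty]$ and $k\in[n]$, define
$$\mathcal R_p=\Big(\frac1n\sum_{i=1}^n\mathcal E_i^{\,p}\Big)^{1/p},\qquad \mathcal T_k=\frac1k\sum_{i:\,\pi^*(i)>n-k}\mathcal E_i .$$
Thus $\mathcal R_1$ is the normalized Frobenius ranking error of [8, 12, 13], and $\mathcal R_\infty$ is the max-row-norm error of [10]. The metric $\mathcal T_k$ is the Frobenius error restricted to the $k$ best rows, which is the relevant one when only the leading players or workers matter.

## 3 Main results

Table 1 summarizes the square case.

| Metric | Minimax rate | Best polynomial-time rate |
|---|---|---|
| $\mathcal R_1$ (known) | $n^{-1}$ | between $n^{-1}$ and $n^{-5/6}$ |
| $\mathcal R_p,\ 1<p<3/2$ | $n^{-1}$ | between $n^{-1/2-1/(2p)}$ and $n^{-5/6}$ |
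| $\mathcal R_p,\ 3/2\le p\le2$ | $n^{-1}$ | $n^{-1/2-1/(2p)}$ |
| $\mathcal R_p,\ 2\le p<\infty$ | $n^{-1/2-1/p}$ | $n^{-1/2-1/(2p)}$ |
| $\mathcal R_\infty$ (known) | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathcal T_k,\ 2\le k\le\sqrt n$ | $(nk)^{-1/2}$ | $n^{-1/2}$ |

*Table 1. Rates for $\mathbb C_{\sf Perm}$ and $\mathbb C_{\sf SST}$ with $d=n$ and $N=n^2$, up to factors $n^{o(1)}$. Lower bounds above the minimax rate assume the planted clique conjecture.*

### 3.1 Statistical limits of ranking

For $k\in[n]$, put
$$\psi_k=\beta\Big(1\wedge\sqrt{\nu/k}\Big)+\beta^2 .$$

**Theorem 3.1.** *(a) For every $M^*\in\mathbb C_{\sf Perm}$, the output of Algorithm 1 below satisfies the following with probability at least $1-(nd)^{-2}$. For all $k\in[n]$, the average of the $k$ largest row errors, and hence $\mathcal T_k$, is at most $CL^2\psi_k$. For all $p\in[1,\infty]$,*
$$\mathcal R_p\le CL^2\big(\beta\,\alpha^{1\wedge(2/p)}+\beta^2\big).$$

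*(b) In the Gaussian or Bernoulli model, every estimator satisfies*
$$\sup_{\mathbb C_{\sf Perm}}\mathbb E\,\mathcal T_k\ge c\,\psi_k,\qquad \sup_{\mathbb C_{\sf Perm}}\mathbb E\,\mathcal R_p\ge c\big(\beta\,\alpha^{1\wedge(2/p)}+\beta^2\big)$$
*for all $2\le k\le n$ and $p\in[1,\infty]$. If $d=n\ge4$, the same bounds hold over $\mathbb C_{\sf SST}$.*

**Example 1: $d=n$ and $N=n^2$.** Interpolating between the known rates at $p=1$ and $p=\infty$ suggests the rate $n^{-1/2-1/(2p)}$. The theorem improves on this polynomially for every $1<p<\infty$. Up to logarithms, the single bound $\mathcal R_2\lesssim n^{-1}$ implies the optimal rates at both endpoints. ♣

**Example 2: Frobenius error for $n\le d\le N$.** Up to logarithms, the minimax risk is $\alpha\beta=\sqrt{nd}/N$. The previous upper bounds were $\alpha^2$, from least squares [10], and $\beta\alpha^{2/3}$, from [13]. For $d=n^{4/3}$ and $N=nd$, both equal $n^{-1}$, whereas the true rate is $n^{-7/6}$. ♣

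The estimator rests on the following observation. Suppose a ranking reverses $k$ disjoint pairs of rows. The differences within the pairs are nonnegative, so any weights that dominate these differences give a linear statistic whose mean is at least the total squared difference. Such weights can be read off an entrywise confidence band for the $2k$ rows.

The data alone do not give a narrow band. They do once we are given about $kL^2$ bits of advice about those rows, and we can afford to try all possible advice. Wrong advice is harmless, since nonnegative weights never produce a signal against the true ranking.

To describe the advice, let $1/\epsilon_i$ be the largest power of two dividing $i$. The *type* of a non-decreasing vector $\theta\in[0,1]^m$ is the vector $q$ obtained by rounding each $\theta_i$ down to a multiple of $\epsilon_i$. Its envelopes are
$$q_i^-=\max_{l\le i}q_l,\qquad q_i^+=1\wedge\min_{l\ge i}(q_l+\epsilon_l).$$
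A *template* is a nonempty chain of types. Templates play the role of the brackets of Gao and Wellner [6], but have small width in every column. A *witness of size $k$* consists of:

- a list of $2k$ distinct rows;
- a division of the list into $k$ pairs $(a,b)$, with $a$ listed before $b$;
- a template in dimension $2k$;
- at most $k$ *exceptional* columns, each labeled by a member of the template.

**Algorithm 1 (refutation by witnesses)**

- **Step 0:** Form two subsample matrices $Y,Y'$. Set $x=C_1\nu L$ and $x_k=C_1\nu kL^2$, with $C_1$ large.
- **Step 1:** For each witness and column $j$, let $y$ be column $j$ of $Y$ on the listed rows. Call a member $q$ of the template *compatible* if
$$\langle q^-,D\rangle-\tau_x(D)\le\langle y,D\rangle\le\langle q^+,D\rangle+\tau_x(D)\tag{3.1}$$
for every $D=(v^--u^+)_+$ with $u,v$ in the template. Let $\underline q$ and $\overline q$ be the smallest and largest compatible members. If there is none, let both be the smallest member. If $j$ is exceptional, let both be its label instead. Define column $j$ of the band $[B^-,B^+]$ to be $[\underline q^-,\overline q^+]$.
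- **Step 2:** For each pair $(a,b)$ of the witness, set $w^{ab}=B^+_b-B^-_a\in[0,1]^d$. Let $A$ have row $b$ equal to $w^{ab}$ and row $a$ equal to $-w^{ab}$ for each pair, and zeros elsewhere. In addition, regard each pair $(a,b)$ with $w^{ab}=\mathbf 1$ as a witness of size one. A witness of size $k$ *fires* if $\langle A,Y'\rangle>\tau_{x_k}(A)$.
- **Step 3:** Call a permutation $\pi$ *refuted* if some firing witness has $\pi(a)>\pi(b)$ for all its pairs. Return an unrefuted permutation, or any permutation if there is none.

### 3.2 Efficient algorithms

Algorithm 1 takes exponential time. The efficient algorithm repeatedly splits groups of rows around their median. The trisection scheme and the use of neighboring groups to select columns come from [8, 12, 13]; see also [7]. Partial sums over intervals of sorted columns come from [10]. We use the *steep sets* below in place of a spectral step.

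Set $x=C_2\nu L^2$ with $C_2$ large, and let $\mathcal H=\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2(2d)\rceil}\}$. The algorithm maintains an ordered list of groups of rows, each active or frozen. It starts from the single active group $[n]$. All empirical means are clipped to $[0,1]$.

**Algorithm 2 (trisection by partial sums)**

For $m=2^{\lceil\log_2n\rceil},\dots,4,2$, run Steps 1 and 2 with two fresh subsample matrices $Y,Y'$. In this stage, let $E_1,\dots,E_K$ be the active groups with more than $m/2$ rows, in list order, and let $\delta=3\sqrt{x/m}$.

- **Step 1:** For each $k\in[K]$, sort the columns by their means $\hat f_k(j)$ in $Y$ over $E_k$. Denote the sorted means by $\hat f_{(1)}\le\dots\le\hat f_{(d)}$, extended by $0$ to the left and $1$ to the right. Let $\mathcal Q_k$ contain the following column sets.
  - (i) Every interval of the sorted order.
  - (ii) For $t\in[d]$ and $\eta>0$, the steep set $G_{t,\eta}$ of columns whose position $i$ satisfies $\hat f_{(i+t)}-\hat f_{(i-t)}\ge\eta$.
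  - (iii) For $h\in\mathcal H$, the set $Q_{k,h}=\{j:\hat f^+(j)-\hat f^-(j)\ge h/2\}$. Here $\ell=\lceil64\delta^2/h^2\rceil$, and $\hat f^+$ and $\hat f^-$ are the column means of $Y$ over $E_{k+1}\cup\dots\cup E_{k+\ell}$ and $E_{k-\ell}\cup\dots\cup E_{k-1}$. Use $\hat f^+\equiv1$ if $k+\ell>K$, and $\hat f^-\equiv0$ if $k-\ell<1$.
- **Step 2:** For $Q\in\mathcal Q_k$ and $a\in E_k$, compute $S_Q(a)=\sum_{j\in Q}Y'_{aj}$. Let $\mathrm{med}_Q$ be the $\lceil|E_k|/2\rceil$-th smallest of these sums. Call $a$ *low* if $S_Q(a)<\mathrm{med}_Q-2\tau_x(Q)$ for some $Q$. Otherwise call it *high* if $S_Q(a)>\mathrm{med}_Q+2\tau_x(Q)$ for some $Q$. Replace $E_k$ by the low rows (active), the remaining rows $P_k$ (frozen), and the high rows (active), in that order.
- **Step 3:** After the last stage, return any permutation consistent with the list.

There are $O(d^2)$ distinct sets in each $\mathcal Q_k$, and the steep sets are nested for fixed $t$. With prefix sums, the running time is $O(nd^2)$ up to logarithmic factors.

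**Theorem 3.2.** *For every $M^*\in\mathbb C_{\sf Perm}$, with probability at least $1-(nd)^{-2}$, the output of Algorithm 2 satisfies*
$$\mathcal R_p\le CL^4\,\beta\,(\alpha\vee\beta)^{(2/3)\wedge(1/p)}\qquad\text{for all }p\in[1,\infty].$$

Row errors are at most one, so the upper bounds of Theorems 3.1 and 3.2 also hold in expectation.

### 3.3 Computational limits

The *planted clique conjecture* states the following for every fixed $\varepsilon\in(0,1/2)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lfloor n^{1/2-\varepsilon}\rfloor$ random vertices.

**Theorem 3.3.** *Assume the planted clique conjecture. Let $d=n$ and $N=n^2$ in the Gaussian or Bernoulli model. Fix $\varepsilon>0$, $p\in[1,\infty]$ and a sequence $k=k_n\le\sqrt n$. No randomized polynomial-time estimator satisfies*
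$$\sup_{\mathbb C_{\sf SST}}\mathbb E\,\mathcal R_p\le n^{-\frac12-\frac1{2p}-\varepsilon}$$
*for all large $n$, and none satisfies $\sup_{\mathbb C_{\sf SST}}\mathbb E\,\mathcal T_k\le n^{-1/2-\varepsilon}$ for all large $n$.*

Each of the successive exponents $1/2$, $3/4$ and $5/6$ in the literature is therefore a true computational limit, at $p=\infty$, $p=2$ and $p=3/2$ respectively. The two-dimensional sorting algorithm of [10] is itself optimal among efficient algorithms at $p=2$ (Remark A.1). For ranking the best $k\le\sqrt n$ rows, the Borda count is optimal among efficient algorithms, although it misses the minimax rate by a factor of $\sqrt k$.

## 4 Discussion

We have determined the minimax ranking risk with two unknown permutations. Under the planted clique conjecture, we have shown that efficient algorithms miss it in every metric strictly between the Frobenius and max-row-norm errors. Three questions remain.

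(1) What is the best efficient rate for $1\le p<3/2$? At $p=1$ the bound of Theorem 3.3 equals the minimax rate, so a gap there would need a different hard instance.

(2) For $p\ge3/2$, is Theorem 3.2 also computationally optimal for wide matrices and sparse sampling? Our reduction gives a sharp bound only for $d=n$ and $N=n^2$.

(3) What is the minimax ranking risk when $N\gg nd$?

## Appendix A. Proofs of main results

We write $M=M^*$, $r(a,b)=\|M_a-M_b\|^2$ and $e_a=d\,\mathcal E_a$. The algorithms use labels only to break ties, and the analysis allows arbitrary tie-breaking. In the upper bounds we may therefore assume $M\in\mathbb C_{\sf BISO}$, so that $e_a=r(a,\hat\pi(a))$.

### A.1 Preliminary lemmas

The first lemma is Lemma A.1 of [10], with noise parameter one and rounded constants.

**Lemma A.1.** *Let $Y$ come from one of $S$ subsamples. For every fixed $A\in[-1,1]^{n\times d}$ and $x>0$,*
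$$\mathbb P\{|\langle A,Y-M\rangle|>\tau_x(A)\}\le4e^{-x/(36S\nu)}.$$

An *inversion* of $\hat\pi$ is a pair $a<b$ with $\hat\pi(a)>\hat\pi(b)$. A vector $g\in[0,\infty)^n$ is a *cover* if $r(a,b)\le g_a\vee g_b$ for every inversion.

**Lemma A.2.** *If $g$ is a cover, then $\|e\|_p\le4\|g\|_p$ for all $p\in[1,\infty]$. Moreover, the sum of the $k$ largest entries of $e$ is at most four times that of $g$.*

*Proof.* We show that $\sum_a\phi(e_a)\le\sum_a\phi(4g_a)$ for every convex non-decreasing $\phi$. The claims then follow from $\phi(t)=t^p$ and $\phi(t)=(t-4g_{[k]})_+$, where $g_{[k]}$ is the $k$-th largest entry of $g$.

The set $I_a=\{u\in[n]:r(a,u)\le g_a\}$ is an interval containing $a$. Define
$$u_a=\max\{\min I_b:\hat\pi(b)\le\hat\pi(a)\}.$$
If $\hat\pi(b)\le\hat\pi(a)$, then either $b\le a$, or $(a,b)$ is an inversion and $I_a$ meets $I_b$. In both cases $\min I_b\le\max I_a$. Hence $u_a\in I_a$. Also, $u_a$ is non-decreasing in $\hat\pi(a)$.

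For $u\le u'$ and $v\le v'$,
$$r(u,v')+r(u',v)-r(u,v)-r(u',v')=2\langle M_{u'}-M_u,M_{v'}-M_v\rangle\ge0 .$$
Since $r$ grows with the interval between its arguments, we also have $r(u,v)\vee r(u',v')\le r(u,v')\vee r(u',v)$. By weak majorization, the cost $F=\phi(4r)$ satisfies
$$F(u,v)+F(u',v')\le F(u,v')+F(u',v).$$
So the monotone matching of the points $u_a$ to $[n]$ has the least total cost, which gives
$$\sum_aF(u_a,\hat\pi(a))\le\sum_aF(u_a,a)\le\sum_a\phi(4g_a).$$
Finally, $e_a\le2r(a,u_a)+2r(u_a,\hat\pi(a))$, so convexity gives $\phi(e_a)\le\frac12F(u_a,a)+\frac12F(u_a,\hat\pi(a))$. Summing over $a$ completes the proof. ∎

**Lemma A.3.** *Let $q$ be the type of a non-decreasing $\theta\in[0,1]^m$.*

*(a) We have $q^-\preceq\theta\preceq q^+$, and the maps $\theta\mapsto q$ and $q\mapsto q^\pm$ preserve $\preceq$.*

*(b) We have $\|q^+-q^-\|^2\le45\log_2(2m)$.*

*(c) With $T=m\log_2(2m)$, each template has at most $T+1$ members, and there are at most $2^{T+1}m^T$ templates.*

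*Proof.* Part (a) follows from the definitions.

For (b), put $\theta_0=0$ and $\theta_i=1$ for $i>m$. Fix an integer $s\ge1$. If $i$ lies in the cell $(l2^s,(l+1)2^s]$, then
$$q_i^+-q_i^-\le\theta_{(l+1)2^s}-\theta_{l2^s}+2\cdot2^{-s}.$$
Fewer than $2^s$ cells have an increment above $2^{-s}$. Hence at most $4^s$ indices have $q^+_i-q^-_i>3\cdot2^{-s}$. The indices with width in $(3\cdot2^{-s},6\cdot2^{-s}]$ thus contribute at most $36$ to the squared norm. Sum over $s\le\lceil\frac12\log_2m\rceil$. The remaining indices contribute at most $9$.

For (c), types lie in the grid $\prod_i\{0,\epsilon_i,\dots,1\}$. A maximal chain in this grid takes $\sum_i1/\epsilon_i\le T$ steps, each raising one of $m$ coordinates. Every template is a subset of a maximal chain. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Proof of part (a)

**The true ranking is not refuted.** By Lemma A.3(c), there are at most $e^{CkL^2}$ witnesses of size $k$. Given $Y$, their matrices $A$ are fixed. For $C_1$ large, Lemma A.1 and a union bound show that with probability at least $1-\frac12(nd)^{-2}$,
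$$|\langle A,Y'-M\rangle|\le\tau_{x_k}(A)\quad\text{for every }k\text{ and every witness of size }k.\tag{A.1}$$
If the true ranking reverses all pairs of a witness, then $\langle A,M\rangle\le0$, and that witness does not fire. So an unrefuted permutation exists, and $\hat\pi$ is unrefuted.

**Every band is narrow.** Suppose $\underline q\preceq\overline q$ are compatible, and let $D=(\overline q^--\underline q^+)_+$. By (3.1),
$$\|D\|^2=\langle\overline q^--\underline q^+,D\rangle\le2\tau_x(D),$$
so $\|D\|^2\le9x$. In the other cases of Step 1, $\underline q=\overline q$ and $D=0$. Moreover,
$$0\preceq\overline q^+-\underline q^-\preceq(\overline q^+-\overline q^-)+D+(\underline q^+-\underline q^-).$$
Lemma A.3(b) and a sum over columns give, for every band,
$$\|B^+-B^-\|^2\lesssim dx.\tag{A.2}$$

**Some band is correct.** Fix a set $R$ of $2k$ rows, listed in their true order. By Lemma A.3(a), the types of the columns of $M$ restricted to $R$ form a template. Call a column *bad* if its own type is not compatible.

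The vectors $D$ in (3.1) are nonnegative, so a bad column has $|\langle y-\mathbb Ey,D\rangle|>\tau_x(D)$ for one of at most $d^2$ fixed vectors $D$. For $C_1$ large, this has probability at most $(2nd)^{-5}$, independently across columns. Thus the probability that some $R$, of some size $2k$, has at least $k$ bad columns is at most
$$\sum_{k\ge1}n^{2k}d^k(2nd)^{-5k}\le\tfrac12(nd)^{-2}.$$
Outside this event, declare the bad columns exceptional and label them by their own types. For every $R$, the resulting band satisfies $B^-\preceq M\preceq B^+$ on $R$.

**Disjoint inversions.** Take any $k$ disjoint inversions $(a,b)$ of $\hat\pi$, and let $\Delta=\sum r(a,b)$. Use the witness just constructed for their rows, with these pairs. Then
$$0\preceq M_b-M_a\preceq w^{ab}\preceq(M_b-M_a)+(B^+-B^-)_a+(B^+-B^-)_b .$$
Hence $\langle A,M\rangle\ge\Delta$, and $\|A\|^2\lesssim\Delta+dx$ by (A.2). This witness does not fire, so (A.1) gives
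$$\Delta\le2\tau_{x_k}(A)\lesssim\sqrt{(\Delta+dx)x_k}+x_k.$$
Solving for $\Delta$,
$$\Delta\lesssim L^{3/2}\nu\sqrt{kd}+L^2\nu k.\tag{A.3}$$
The witnesses with $w^{ab}=\mathbf 1$ show in the same way that every inversion satisfies
$$r(a,b)\le\|M_b-M_a\|_1\lesssim L\sqrt{\nu d}+L^2\nu.\tag{A.4}$$

**A cover.** Repeatedly choose an inversion $(a,b)$ with the largest $r(a,b)$ among the remaining rows, set $g_a=g_b=r(a,b)$, and remove both rows. Put $g=0$ on the rows left at the end. Every inversion is still available when the first of its rows is removed, so $g$ is a cover.

The $k$-th chosen value is at most the average of the first $k$. By (A.3) and (A.4), the $k$-th largest entry of $g$ therefore satisfies
$$g_{[k]}/d\lesssim L^{3/2}\beta s_k+L^2\beta^2,\qquad s_k=1\wedge\sqrt{\nu/k}.$$
We have $\frac1k\sum_{l\le k}s_l\le2s_k$ and $\frac1n\sum_{k\le n}s_k^2\lesssim L\alpha^2$. Using Jensen's inequality for $p\le2$ and $s_k\le1$ for $p\ge2$, we get
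$$\Big(\frac1n\sum_ks_k^p\Big)^{1/p}\lesssim\sqrt L\,\alpha^{1\wedge(2/p)}.$$
Lemma A.2 now gives both claims. ∎

#### A.2.2 Proof of part (b)

It suffices to prove the bound on $\mathcal T_k$. Indeed, $\mathcal R_p\ge(k/n)^{1/p}\mathcal T_k$. The choice $k=n$ gives the order $\alpha\beta+\beta^2$, and $k=2\vee\lfloor\nu\wedge n\rfloor$ gives the order $\beta\alpha^{2/p}$.

We use sparse perturbations within groups of rows, as in [10, 12, 13]. We allow $\mathsf{Poi}(2/\nu)$ observations per entry, which only helps the estimator. Let $P_0$ and $P_1$ be the laws of the data at an entry with mean $1/2$ and $5/8$, respectively. A single observation has $\chi^2$ divergence at most $1/16$ in either model, so
$$1+\chi^2(P_1\|P_0)\le e^{1/(8\nu)}\le1+\frac1{4\nu}.\tag{A.5}$$

Both priors below contain between $k/4$ and $k/2$ disjoint pairs of rows. In each pair one row, chosen by an independent fair coin, is *raised* from $1/2$ to $5/8$ on some columns. Rows outside the pairs equal $1/2$ everywhere and are ranked lowest by $\pi^*$.

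Suppose $\hat\pi$ places a raised row $b$ below its partner $a$. Then
$$0\preceq M_b-M_a\preceq(M_b-M_{(\hat\pi(b))})+(M_{(\hat\pi(a))}-M_a),$$
and therefore
$$e_a+e_b\ge r(a,b)/2.\tag{A.6}$$

Fix a pair and condition on the coins of all other pairs. Let $\mathbb Q_a$, $\mathbb Q_b$ and $\mathbb Q_0$ be the laws of the data when $a$, $b$ or neither is raised. We will check that
$$\mathrm{KL}(\mathbb Q_a\|\mathbb Q_0)=\mathrm{KL}(\mathbb Q_b\|\mathbb Q_0)\le1/8.\tag{A.7}$$
Pinsker's inequality then gives $\mathrm{TV}(\mathbb Q_a,\mathbb Q_b)\le1/2$, so the pair is misordered with probability at least $1/4$.

**The term $\beta^2$.** Take $\lfloor k/2\rfloor$ pairs, and raise on a fixed set of $\lfloor\nu\rfloor$ columns. Inequality (A.5) implies (A.7), and (A.6) gives $\mathbb E\mathcal T_k\gtrsim\nu/d=\beta^2$.

**The other term.** We may assume $k\le d$, since otherwise $\beta^2$ dominates. Put
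$$m=\lfloor\nu\wedge(k/2)\rfloor,\qquad G=\Big\lfloor\frac k{2m}\Big\rfloor,\qquad w=\Big\lfloor\frac dG\Big\rfloor,\qquad\gamma=\frac14\sqrt{\frac\nu w}.$$
Then $w\ge dm/k\ge\frac d3(1\wedge\frac\nu k)\ge\nu/3$. Hence $\gamma\le1/2$ and $\gamma w\gtrsim d\beta(1\wedge\sqrt{\nu/k})$. We may assume $\gamma w\ge32$, since otherwise $\beta^2\ge1/d$ again dominates up to a constant.

Take $G$ groups of $m$ pairs, and $G$ disjoint blocks of $w$ columns. Mark each column independently with probability $\gamma$. Rows of group $l$ equal $5/8$ on blocks $1,\dots,l-1$ and $1/2$ elsewhere, except that its raised rows also equal $5/8$ on the marked columns of block $l$. The sets on which the rows equal $5/8$ are nested, so $M\in\mathbb C_{\sf Perm}$.

To check (A.7), note that columns are independent and only the pair's own block matters. In one column of that block, let $\Lambda$ be the likelihood ratio of marked against unmarked, computed from the other $m-1$ raised rows of the group. The posterior probability of a mark is $\xi=\gamma\Lambda/(1-\gamma+\gamma\Lambda)$. By (A.5),
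$$\mathbb E\xi^2=\mathbb E_{\rm unmarked}\frac{\gamma^2\Lambda^2}{1-\gamma+\gamma\Lambda}\le2\gamma^2e^{m/(8\nu)}\le3\gamma^2 .$$
Given the other rows, the data in row $a$ have law $(1-\xi)P_0+\xi P_1$ under $\mathbb Q_a$ and $P_0$ under $\mathbb Q_0$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\mathbb Q_a\|\mathbb Q_0)\le\frac{3w\gamma^2}{4\nu}\le\frac18.$$

By Chebyshev's inequality, the block has fewer than $\gamma w/2$ marks with probability at most $1/8$. So with probability at least $1/8$, the pair is misordered and $r(a,b)\ge\gamma w/128$. Summing (A.6) over pairs gives $\mathbb E\mathcal T_k\gtrsim\gamma w/d$, as required.

**The SST class.** Build $M'$ as above with $\lfloor n/2\rfloor$ rows and $\lceil n/2\rceil$ columns, using $k\wedge\lfloor n/2\rfloor$ and $\nu\wedge\lceil n/2\rceil$ in place of $k$ and $\nu$. Since $M'\ge1/2$ entrywise, the matrix
$$\begin{pmatrix}1/2&M'\\1-M'^{\top}&1/2\end{pmatrix}$$
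belongs to $\mathbb C_{\sf SST}$, with the rows of $M'$ on top. Each entry of $M'$ is observed $\mathsf{Poi}(2/\nu)$ times, as we allowed. The argument above applies, and all parameters change only by constant factors. ∎

### A.3 Proof of Theorem 3.2

The algorithm uses $O(L)$ subsamples and computes polynomially many sums. Each sum is taken over a set chosen independently of the subsample being summed. By Lemma A.1, with probability at least $1-(nd)^{-2}$, every such sum of $u$ entries is within $\sqrt{xu}+x$ of its mean. We work on this event.

A clipped mean of $u$ entries then has error at most $2\sqrt{x/u}$. Writing $f_k$ and $f^\pm$ for the corresponding means of $M$, we have
$$|\hat f_k-f_k|\le\delta,\qquad|\hat f^\pm-f^\pm|\le\delta/\sqrt\ell\le h/8.\tag{A.8}$$

Let $\mu$ be the $\lceil|E_k|/2\rceil$-th smallest row of $E_k$. Then $\mathrm{med}_Q$ is within $\tau_x(Q)$ of $\sum_{j\in Q}M_{\mu j}$. It follows that low rows are below $\mu$, high rows are above $\mu$, and $\mu\in P_k$. By induction, the active groups are always correctly ordered and have at most $m$ rows at stage $m$.

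Let $V_k$ be the set of rows of $E_k$ between $\min P_k$ and $\max P_k$, inclusive. The true sum over $Q$ of any row in $P_k$ is within $4\tau_x(Q)$ of that of $\mu$. Since the rows form a chain,
$$\sum_{j\in Q}|M_{aj}-M_{bj}|\le|Q|\wedge8\tau_x(Q)\le16\sqrt{x|Q|}\qquad(a,b\in V_k,\ Q\in\mathcal Q_k).\tag{A.9}$$

Every inversion $(a,b)$ lies inside some $V_k$. To see this, consider the last group $E_k$ that contains both rows and is split. The rows are not both low or both high, since they would then be in a later split group. They are not one low and one high, since they would then be correctly ordered. Hence both are in $P_k$, or $a\in P_k$ and $a<b<\mu$, or $b\in P_k$ and $\mu<a<b$.

Let $\bar a_k$ be a median row of $V_k$. Define $g_a$ as the maximum of $4r(a,\bar a_k)$ over all stages and groups with $a\in V_k$, and as zero if there is none. Since $r(a,b)\le2r(a,\bar a_k)+2r(b,\bar a_k)$, the vector $g$ is a cover. Taking $Q=[d]$ in (A.9) gives $\|g\|_\infty\lesssim\sqrt{xd}$, and so
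$$\mathcal R_\infty\lesssim L\beta.\tag{A.10}$$

Now fix a stage and $h\in\mathcal H$. For $a\in V_k$, put
$$J_a=\{j:|M_{aj}-M_{\bar a_kj}|\ge h\},\qquad\rho_a=h^2|J_a|.$$

**Lemma A.4.** *For every stage and every $h\in\mathcal H$,*
$$\sum_k\sum_{a\in V_k}\rho_a^{3/2}\lesssim x^{5/4}d^{1/4}\sqrt{n(n+d)}.$$

The lemma is proved below. Rounding each entry of $|M_a-M_{\bar a_k}|$ down to $\mathcal H\cup\{0\}$ shows that $r(a,\bar a_k)\le1+4\sum_{h\in\mathcal H}\rho_a$. There are $O(L)$ stages and $O(L)$ values of $h$. The triangle inequality and Lemmas A.2 and A.4 give
$$\mathcal R_{3/2}\lesssim L^2\Big(\frac xd\Big)^{5/6}\Big(1+\frac dn\Big)^{1/3}+\frac Ld\lesssim L^4\beta\Big(\frac{n+d}N\Big)^{1/3}.$$
Together with (A.10), which covers the case $d>N$, this yields $\mathcal R_{3/2}\lesssim L^4\beta(\alpha\vee\beta)^{2/3}$.

For $p\le3/2$, use $\mathcal R_p\le\mathcal R_{3/2}$. For $p\ge3/2$, use $\mathcal R_p\le\mathcal R_{3/2}^{3/(2p)}\mathcal R_\infty^{1-3/(2p)}$. ∎

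#### A.3.1 Proof of Lemma A.4

By (A.9),
$$\rho_a\le16h\sqrt{x|Q|}\qquad\text{whenever }J_a\subseteq Q\in\mathcal Q_k.\tag{A.11}$$
We apply this to $[d]$, to $Q_{k,h}$, and to a steep set.

The groups are correctly ordered, so every $j\in J_a$ has $f^+(j)-f^-(j)\ge h$. By (A.8), $J_a\subseteq Q_{k,h}$. Conversely, every $j\in Q_{k,h}$ has
$$h/4\le f^+(j)-f^-(j)\le f_{k+\ell}(j)-f_{k-\ell}(j),$$
where $f_k\equiv0$ for $k<1$ and $f_k\equiv1$ for $k>K$. The right side sums over $k$ to at most $2\ell$. Hence
$$\sum_k|Q_{k,h}|\le8\ell d/h.\tag{A.12}$$

**Case 1: $h<8\delta$.** Here $\ell\lesssim x/(mh^2)$. Use (A.11) once with $[d]$ and twice with $Q_{k,h}$:
$$\sum_k\sum_{a\in V_k}\rho_a^3\lesssim h\sqrt{xd}\cdot h^2x\cdot m\sum_k|Q_{k,h}|\lesssim x^{5/2}d^{3/2}.$$
The claim follows from $\sum_a\rho_a^{3/2}\le(n\sum_a\rho_a^3)^{1/2}$.

**Case 2: $h\ge8\delta$.** Here $\ell=1$. Let $z=\lceil4\delta m/h\rceil\lesssim\sqrt{xm}/h$. Call a row of $V_k$ *extreme* if it is among the $z$ lowest or the $z$ highest rows of $V_k$, and *ordinary* otherwise.

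Since $K\le2n/m$, the Cauchy–Schwarz inequality and (A.12) give $\sum_k|Q_{k,h}|^{1/2}\lesssim\sqrt{nd/(mh)}$. By (A.11), the extreme rows contribute at most a constant times
$$z\,(h\sqrt x)^{3/2}d^{1/4}\sum_k|Q_{k,h}|^{1/2}\lesssim x^{5/4}n^{1/2}d^{3/4}.\tag{A.13}$$

Now let $a\in V_k$ be ordinary. Then $|V_k|>2z$, so $\bar a_k$ is ordinary too. We claim that $J_a\subseteq G_{t,\eta}$, where
$$t=d\wedge\lceil4096x/h^2\rceil,\qquad\eta=\frac{h|V_k|}{3m}.$$

Call a column *flat* if its entries on $V_k$ differ by at most $h/4$. Adjoin a column $0$ of zeros and a column $d+1$ of ones, both flat. Fix $j\in J_a$, and let $j'<j<j''$ be the nearest flat columns. Write $\{a,\bar a_k\}=\{a_1<a_2\}$, so that $M_{a_2j}-M_{a_1j}\ge h$. Flatness and monotonicity give, for every $i\in V_k$,
$$M_{ij'}\le M_{a_1j}+h/4,\qquad M_{ij''}\ge M_{a_2j}-h/4.$$
Consequently:

- $M_{ij}-M_{ij'}\ge3h/4$ on the at least $z$ rows $i\ge a_2$ of $V_k$;
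- $M_{ij''}-M_{ij}\ge3h/4$ on the at least $z$ rows $i\le a_1$ of $V_k$;
- $M_{ij''}-M_{ij'}\ge h/2$ on all of $V_k$.

These differences are nonnegative on every other row. Averaging over $E_k$,
$$f_k(j)-f_k(j')\ge3\delta,\qquad f_k(j'')-f_k(j)\ge3\delta,\qquad f_k(j'')-f_k(j')\ge\frac{h|V_k|}{2m}.$$
By (A.8), the open interval $I=(f_k(j')+\delta,\ f_k(j'')-\delta)\subset[0,1]$ contains $\hat f_k(j)$. Its length is at least $\frac23(f_k(j'')-f_k(j'))\ge\eta$.

The set $W=\{l\in[d]:\hat f_k(l)\in I\}$ is an interval of the sorted order, so $W\in\mathcal Q_k$. By (A.8), each of its columns lies strictly between $j'$ and $j''$ and hence is not flat. Applying (A.9) to $W$ and the two end rows of $V_k$ gives $h|W|/4\le16\sqrt{x|W|}$. Thus $|W|\le t$.

Moving $t$ positions from $j$ in either direction in the sorted order therefore leaves $W$. The two sorted means reached lie on opposite sides of $I$, so they differ by at least $\eta$. This proves the claim.

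The spacings $\hat f_{(i+t)}-\hat f_{(i-t)}$ sum to at most $2t$, so
$$|G_{t,\eta}|\le\frac{2t}\eta\lesssim\frac{xm}{h^3|V_k|}.$$
Using (A.11) once with $[d]$ and twice with $G_{t,\eta}$ gives $\rho_a^3\lesssim x^{5/2}\sqrt d\,m/|V_k|$. The sum of $\rho_a^3$ over all ordinary rows is therefore $O(x^{5/2}\sqrt d\,n)$. By Cauchy–Schwarz, their sum of $\rho_a^{3/2}$ is $O(x^{5/4}d^{1/4}n)$. Adding (A.13) proves the lemma. ∎

**Remark A.1.** Let $d=n$ and $N=n^2$. The proofs of Theorem 3.5 and Lemma A.12 in [10] show that, with high probability, two-dimensional sorting satisfies
$$e_i\lesssim\sum_l v_{il}\sqrt{m_lL}+n^{1/4}L^{3/4}\quad\text{for every row }i.$$
Here the $m_l$ are the sizes of disjoint column blocks, and the $v_{il}\ge0$ (written $x_{i,l}+y_{i,l}$ there) satisfy $\sum_lv_{il}\le4$ and $\sum_iv_{il}\lesssim\sqrt{nL}$. Cauchy–Schwarz gives
$$\sum_ie_i^2\lesssim L\sum_lm_l\sum_iv_{il}+(nL)^{3/2}\lesssim(nL)^{3/2}.$$
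That algorithm therefore attains $\mathcal R_2\lesssim(L/n)^{3/4}$.

### A.4 Proof of Theorem 3.3

We embed the clique in an SST matrix as in [15], and generate observations by rejection sampling as in [1, 9]. As usual, we ignore the exponentially small error of finite-precision sampling.

We may assume $\varepsilon<1/2$. Put $\kappa=\lfloor n^{1/2-\varepsilon/3}\rfloor$ and $h=(\log n)^{-3}$. Split the vertices of the input graph into fixed halves $U_1$ and $U_2$. If a clique of size $\kappa$ is planted, let $S$ and $T$ be its parts in $U_1$ and $U_2$. With probability $1-o(1)$, both have at least $\kappa/3$ vertices. Define
$$M_{ij}=\tfrac12+h\,\mathbf 1\{i\in S,\,j\in T\}-h\,\mathbf 1\{i\in T,\,j\in S\}.$$
This matrix is in $\mathbb C_{\sf SST}$, and its best rows are those in $S$.

**Simulating the data.** For $(i,j)\in U_1\times U_2$, let $P_0$ and $P_1$ be the laws of all observations at $(i,j)$ and $(j,i)$ when $M_{ij}$ equals $1/2$ and $1/2+h$, respectively. Let $\mathcal G$ be the event that there are at most $\log n$ such observations, each within $\log n$ of $1/2$. For large $n$, in either model, $P_1(\mathcal G)\ge1-n^{-3}$ and $dP_1/dP_0\le2$ on $\mathcal G$. Put
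$$\varphi=\tfrac12\,\mathbf 1_{\mathcal G}\,\frac{dP_1}{dP_0}\in[0,1].$$

Draw $Z\sim P_0$ and a coin $\mathsf{Ber}(\varphi(Z))$. Repeat until the coin equals the indicator of the edge $\{i,j\}$, making at most $n$ attempts, and output the last $Z$. Up to an exponentially small error, a clique edge produces the law $P_1(\cdot\mid\mathcal G)$. A fair random edge produces a law within $n^{-3}$ of $P_0$, because the coin has mean $P_1(\mathcal G)/2$.

Simulate all other entries directly with mean $1/2$. Given the clique, the resulting data are within $O(1/n)$ in total variation of observations from $M$.

**A good ranking finds part of the clique.** Run the estimator on these data, and let $\hat S$ be its $\kappa$ highest-ranked rows. Every $i\in S\setminus\hat S$ has $\mathcal E_i\ge h^2|T|/n$. If $|S|,|T|\ge\kappa/3$ and $\hat S$ misses at least half of $S$, then
$$\mathcal R_p\gtrsim h^2n^{-\frac12-\frac1{2p}-\frac{2\varepsilon}3},\qquad\sum_{i\in S}\mathcal E_i\gtrsim h^2n^{-2\varepsilon/3}.$$
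Averaging over the orders that $\pi^*$ may give to the identical rows in $S$ shows that
$$\sup_{\pi^*}\mathbb E\,\mathcal T_k\ge\frac1{k\vee|S|}\,\mathbb E\sum_{i\in S}\mathcal E_i\ge n^{-1/2}\,\mathbb E\sum_{i\in S}\mathcal E_i.$$
So if the estimator satisfies either bound in the theorem, Markov's inequality implies that $\hat S$ contains at least $\kappa/6$ clique vertices with probability $1-o(1)$.

**The test.** By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$ under either hypothesis. Every set of $\kappa$ vertices spans a number of edges within $\kappa^{3/2}\sqrt{\log n}$ of its expectation, given the clique if there is one.

Declare that a clique is present if $\hat S$ spans more than $\frac12\binom\kappa2+\kappa^{3/2}\sqrt{\log n}$ edges. Without a clique, this happens with probability $o(1)$. With a clique, the $\kappa/6$ clique vertices in $\hat S$ raise the expectation by order $\kappa^2$, so it happens with probability $1-o(1)$. This contradicts the planted clique conjecture. ∎
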